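# Quadratic Lower Bounds for Exactly Solving Constrained Weber Problems by Algebraic Computation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of serving $n$ customers from the best site in a union of $m$ convex pieces of the plane. The model is the algebraic computation tree, with arithmetic, square roots, sign tests, arbitrary real constants and bounded-error randomization. Under the $l_2$-norm we prove that selecting an exactly optimal piece takes at least $(m-1)(n-58)/9$ steps in the worst case. This holds for every set of $n$ distinct customers with positive weights, even if it is preprocessed for free, and the pieces may be points or disjoint triangles. We also prove that finding the exact discrete median (medoid) of $n$ points in the plane takes at least $n^2/500$ steps for large $n$. The bounds are unconditional, and they show that exhaustive evaluation is optimal in this model, up to a constant factor, when the sites form a finite set. In contrast, nearly linear time suffices under the $l_1$ and $l_\infty$-norms, and under the $l_2$-norm if an inverse-polynomial relative error is allowed.

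*Mathematics subject classification:* 90B85, 68Q17, 68U05.

*Key words:* Constrained Weber problem, Discrete median, Algebraic computation tree, Lower bound, Algebraic degree.

## 1. Introduction

In the constrained Weber problem (CWP), a facility is to be placed in a region $X\subset R^2$ so as to serve customers $a_1,\dots,a_n$ with weights $w_i>0$:

$$\text{CWP:}\qquad \min_{x\in X}\ C(x)=\sum_{i=1}^n w_i\|x-a_i\|_p. \tag{1.1}$$

Jiang and Chen [13] gave one projection-type method that covers $p=1,2,\infty$ when $X$ is closed and convex. One of the methods with which they compare it is that of Hansen, Peeters and Thisse [11], which accepts any finite union of convex polygons. After triangulation, such a region has the form

$$X=X_1\cup\dots\cup X_m, \tag{1.2}$$

where each *piece* $X_j$ is a triangle, possibly degenerate. If all pieces are points, we are choosing among $m$ candidate sites. If moreover the candidates are the customers themselves and all weights are one, we obtain the discrete median problem (DMP), also called the medoid problem:

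$$\text{DMP:}\qquad \min_{1\le j\le n}\ \sum_{i=1}^n\|a_j-a_i\|_2. \tag{1.3}$$

Treating the pieces one at a time, by any method that visits every customer, costs at least $nm$ operations. However, the input has length only $O(n+m)$, and all pieces share one convex objective. It is natural to ask whether the product $nm$ can be avoided, and whether the three norms are still alike in this respect. For DMP in the plane, no exact algorithm with subquadratic worst-case time is known; see [12].

We answer these questions for algebraic computation trees, the standard model for lower bounds on geometric problems with real inputs. The trees may be randomized and may err with probability $1/3$.

1. Under the $l_2$-norm, selecting an optimal piece takes at least $(m-1)(n-58)/9$ steps in the worst case. This holds for *every* fixed set of $n$ distinct customers (Theorem 2).
2. For large $n$, solving DMP takes at least $n^2/500$ steps, even if only inputs with rational coordinates have to be handled (Theorem 3).
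3. Under the $l_1$ and $l_\infty$-norms, CWP can be solved exactly in nearly linear time. Under the $l_2$-norm, relative error $\varepsilon$ can be reached in $O((n+m)\log^5(2/\varepsilon))$ steps (Theorem 4).

The first two statements are the main results. The third uses known techniques and shows that both exactness and the choice of norm matter. The model has no floor function and no access to the bits of the input, and the lower bounds say nothing about inputs with short integer coordinates.

Section 2 reviews earlier work, and Section 3 collects the tools. Section 4 proves a general degree bound, which is applied to CWP in Section 5 and to DMP in Section 6. Section 7 gives the nearly linear methods, and Section 8 concludes.

## 2. Some Existing Methods and Lower Bounds

### 2.1 Methods

The method of [11] finds the unconstrained optimum and then explores parts of the boundary of $X$. It can discard some pieces, but in the worst case it examines all of them. For DMP, Newling and Fleuret [14] and Har-Peled, Jones and Rahul [12] gave exact algorithms that are subquadratic under assumptions on the distribution or shape of the data. Bose, Maheshwari and Morin [5] gave fast approximations of sums of distances, with cost polynomial in $1/\varepsilon$. The fast multipole method [9] evaluates such sums with cost polynomial in $\log(1/\varepsilon)$.

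### 2.2 Lower bounds

Bajaj [2] showed that the unconstrained Weber point cannot in general be expressed by radicals. This obstruction is absent for finitely many sites, where $O(nm)$ operations suffice. A count of independent square roots shows that *computing all $m$ costs* takes $nm$ operations. That does not bound the cost of *selecting* a site, since a selection algorithm need not compute any cost.

Ben-Or's method [4], which counts connected components, typically gives bounds of order $n\log n$ in computational geometry. Quadratic bounds for planar problems are usually conditional, for example on the 3SUM conjecture [8]. We know of no earlier quadratic lower bound for CWP or DMP.

Our proof builds on Strassen's degree bound [16] and on the Baur–Strassen computation of gradients [3]. Grigoriev [10] combined these with leading terms along flags to bound randomized computation trees, and we borrow that idea. The difference is that we compare the Bézout number with the degree of a field extension at one point where many sites tie, rather than with a number of faces. The level curves of $C$ are the $k$-ellipses, whose exponential degree was computed by Nie, Parrilo and Sturmfels [15]. We need a version for a single irreducible component and arbitrary customers, and prove it in Section 5.

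## 3. Preliminaries for the Lower Bounds

**Definition 1.** *An algebraic computation tree [4] is a finite rooted tree with three kinds of vertices.*

- *A computation vertex forms $g+h$, $g-h$, $gh$, $g/h$ or $\sqrt g$, where $g$ and $h$ are inputs, earlier results or real constants.*
- *A branching vertex tests the sign of an input or an earlier result.*
- *A leaf returns a label.*

*An undefined operation returns no label. A randomized tree is a probability distribution on finitely many trees, and its depth is their largest depth. It solves a problem if, on each input, it returns a correct label with probability at least $2/3$.*

This also covers error-free algorithms that flip coins and take $T$ steps in expectation, since they can be stopped after $3T$ steps.

**Definition 2.** *Order $\mathbb Q^k$ lexicographically. Let $\Omega$ be the field of formal series*

$$g=\sum_{\gamma\in\mathbb Q^k}c_\gamma\delta^\gamma,\qquad \delta^\gamma=\delta_1^{\gamma_1}\cdots\delta_k^{\gamma_k},$$

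*with real coefficients and well-ordered support. For $g\ne0$, let $\operatorname{ord}g$ be the least exponent in the support, and let $\operatorname{ord}_jg$ be its $j$th coordinate. The coefficient at $\operatorname{ord}g$ is the leading coefficient, and $g>0$ means that it is positive. We call $g$ infinitesimal if $g=0$ or $\operatorname{ord}g>0$.*

The field $\Omega$ contains the power series ring $R[[\delta_1,\dots,\delta_k]]$, and each $\delta_j$ is a positive infinitesimal. Termwise differentiation defines derivations $\partial_j=\partial/\partial\delta_j$ of $\Omega$. Comparing leading terms gives

$$\frac{\delta_j\,\partial_jg}{g}=\operatorname{ord}_jg+\text{infinitesimal},\qquad g\neq0. \tag{3.1}$$

Let $\Omega_j$ be the subfield of series all of whose exponents have $\gamma_j\in\mathbb Z$. The substitution $\delta_j\mapsto-\delta_j$ is a field automorphism $\sigma_j$ of $\Omega_j$.

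**Proposition 1.** [1, 6] *The field $\Omega$ is real closed. Hence every first-order statement about ordered fields, with real parameters, that holds in $R$ also holds in $\Omega$. Moreover, a subset of $R^r$ that is first-order definable over a subfield $K\subset R$ and has empty interior lies in the zero set of a nonzero polynomial over $K$.*

A solution of a square system of equations is called *nonsingular* if the Jacobian matrix is invertible there.

**Proposition 2.** (Bézout; see [7]) *A system of $r$ equations of degree at most two in $r$ unknowns, over a field $E$ of characteristic zero, has at most $2^r$ nonsingular solutions in any extension field. Consequently, the coordinates of one nonsingular solution generate an extension of $E$ of degree at most $2^r$.*

The second assertion holds because all conjugates of a nonsingular solution are nonsingular solutions.

**Proposition 3.** (Kummer theory) *Let the coordinates of $x$ be algebraically independent over $K\subset R$. Let $q_1,\dots,q_r$ be pairwise non-proportional irreducible polynomials over $K$ that are positive at $x$. Then the numbers $\sqrt{q_i(x)}$ are linearly independent over $K(x)$, and every choice of signs for them defines an automorphism of the field that they generate over $K(x)$.*

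**Proposition 4.** (Poincaré–Miranda) *Let $\varphi:[0,1]^r\to R^r$ be continuous. If each $\varphi_j$ is negative on the face $x_j=0$ and positive on the face $x_j=1$, then $\varphi$ has a zero in the open cube.*

## 4. A Degree Bound for Simultaneous Comparisons

This section shows that testing whether $k$ numbers all exceed thresholds of high algebraic degree costs as much, up to a constant factor, as the degrees suggest for $k$ separate tests.

Let $\mathcal T$ be a randomized tree of depth $T$, let $K\subset R$ be a field containing its constants, and let $s^*\in R^k$. We consider inputs $I(s)$, for $s$ near $s^*$, with the following properties.

**(A1)** There are $M$ polynomials $Q_1,\dots,Q_M\in K[s,y]$ of degree at most two such that $Q(s^*,y)=0$ has a nonsingular solution $y^*\in R^M$. Let $y(s)$ be its local analytic continuation. Each coordinate of $I(s)$ is a fixed element of $K$ or a coordinate of $y(s)$.

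**(A2)** For all $s$ near $s^*$ outside the zero set of some nonzero real polynomial, the following holds with probability at least $2/3$. If all $s_j-s_j^*$ are positive, $\mathcal T$ returns the label $0$. If exactly one is negative and the others are positive, $\mathcal T$ returns a label other than $0$.

**(A3)** For every $j$, the number $s_j^*$ has degree at least $\Delta$ over the field $K(s_l^*:l\ne j)$, where $\Delta$ is a positive integer.

For the rest of this section, $s$ denotes the point $s^*+(\delta_1,\dots,\delta_k)$ of $\Omega^k$.

**Lemma 1.** *Assume (A1) and (A2). There are $N\le M+T$ elements $y_1,\dots,y_N$ of $\Omega$ with two properties.*

*(a) They form a nonsingular solution of $N$ equations $Q_r(s,y)=0$, where each $Q_r$ is a polynomial over $K$ of degree at most two.*

*(b) The set $J=\{j:\operatorname{ord}_jy_r\ne0\text{ for some }y_r\neq 0\}$ has at least $k/3$ elements.*

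*Proof.* Let $y_1,\dots,y_M$ be the Taylor series of the analytic solution in (A1), written in the variables $\delta$. They define an input $I$ with coordinates in $R[[\delta]]$. Then $\sigma_jI$ is the input belonging to the point $\sigma_js$, in which only the $j$th coordinate lies below its threshold.

Since $\mathcal T$ consists of finitely many trees, (A2) is a first-order statement, and it holds in $\Omega$. No nonzero real polynomial vanishes at $s$ or at $\sigma_js$. So for each $j$, with probability at least $1/3$, the label is $0$ on $I$ and different from $0$ on $\sigma_jI$. By averaging, one tree in the family has this behaviour for at least $k/3$ values of $j$. Fix that tree.

Let $y_{M+1},\dots,y_N$ be the results it computes on the input $I$. Each satisfies one of the equations

$$y_r=g\pm h,\qquad y_r=gh,\qquad y_rh=g,\qquad y_r^2=g,$$

where $g$ and $h$ are earlier $y$'s or elements of $K$. For a square root of zero we use the equation $y_r=0$ instead. In each case the derivative of the equation with respect to $y_r$ is nonzero. The Jacobian is block triangular, and (a) follows.

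Now let $j\notin J$. We claim that each $y_r$ belongs to $\Omega_j$, and that on the input $\sigma_jI$ the tree follows the same path and computes $\sigma_jy_r$. We argue by induction along the path.

If a nonzero $y_r$ lies in $\Omega_j$, then $\sigma_jy_r$ has the same leading term, because $\operatorname{ord}_jy_r=0$. Hence all sign tests agree. Arithmetic operations preserve $\Omega_j$ and commute with $\sigma_j$. For a square root of $g>0$, write $g=c\,\delta^\gamma(1+h)$ with $\gamma_j=0$ and $h\in\Omega_j$ infinitesimal. Then

$$\sqrt g=\sqrt c\,\delta^{\gamma/2}\sum_{i\ge0}\binom{1/2}{i}h^i\in\Omega_j .$$

The element $\sigma_j\sqrt g$ is positive and has square $\sigma_jg$, so it equals $\sqrt{\sigma_jg}$. This proves the claim.

Thus the tree returns $0$ on $\sigma_jI$ whenever $j\notin J$, which gives (b). ∎

**Lemma 2.** *Assume (A3), and let $y$ and $J$ be as in Lemma 1. Then $\Delta^{|J|}\le 2^{3N+k}$.*

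*Proof.* Choose integers $\lambda_r$, with $\lambda_r=0$ when $y_r=0$, such that

$$e_j:=\sum_{r:\,y_r\neq0}\lambda_r\operatorname{ord}_jy_r\ne0\qquad\text{for all }j\in J.$$

This only requires avoiding finitely many hyperplanes. Put $p_r=\lambda_r/y_r$ if $y_r\ne0$ and $p_r=0$ otherwise, and define

$$h_j=\sum_rp_r\,\partial_jy_r .$$

By (3.1),

$$h_j\ \text{ has leading term }\ e_j\,\delta_j^{-1},\qquad j\in J. \tag{4.1}$$

Introduce the fields

$$K_1=K(s_l^*:l\notin J),\qquad E=K_1\big(h_j\ (j\in J),\ \delta_l\ (l\notin J)\big).$$

Note that $s_l\in E$ for $l\notin J$. We bound the degree $[E(s):E]$ from both sides.

*Upper bound.* Let $Q_s$ and $Q_y$ be the Jacobian matrices of $Q$ with respect to $s$ and $y$. Define $\eta\in\Omega^N$ by $Q_y^T\eta=p$. Applying $\partial_j$ to $Q(s,y)=0$ gives $h_j=-(Q_s^T\eta)_j$. Therefore $\big((s_j)_{j\in J},y,p,\eta\big)$ solves the system

$$Q(s,y)=0, \tag{4.2}$$

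$$y_rp_r=\lambda_r\quad(\text{replaced by }p_r=0\text{ for the zero coordinates of the given }y), \tag{4.3}$$

$$Q_y(s,y)^T\eta=p, \tag{4.4}$$

$$-\big(Q_s(s,y)^T\eta\big)_j=h_j,\qquad j\in J. \tag{4.5}$$

These are $3N+|J|$ equations of degree at most two, in as many unknowns, with coefficients in $E$.

We show that the solution is nonsingular. Take a vector in the kernel of the Jacobian, and let $\alpha_j$, $j\in J$, be its components along the $s_j$. The Jacobian of (4.2)–(4.4) with respect to $(y,p,\eta)$ is block triangular with invertible diagonal blocks. So the $\alpha_j$ determine the whole vector.

The derivation $D=\sum_{j\in J}\alpha_j\partial_j$ annihilates the coefficients of (4.2)–(4.4). Applying it to these equations shows that the kernel vector is $\big((Ds_j)_{j\in J},Dy,Dp,D\eta\big)$. The linearization of (4.5) then reads $Dh_j=0$ for $j\in J$.

By (3.1) and (4.1), the matrix $(\delta_l\partial_lh_j/h_j)_{j,l\in J}$ equals minus the identity up to infinitesimal entries. Hence $(\partial_lh_j)_{j,l\in J}$ is invertible and $\alpha=0$. Proposition 2 now gives

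$$[E(s):E]\le2^{3N+k}. \tag{4.6}$$

*Lower bound.* By (4.1), distinct monomials in the generators $h_j$ and $\delta_l$ of $E$ have distinct orders, and their leading coefficients are rational. So every nonzero polynomial over $K_1$ in these generators has its leading coefficient in $K_1$. Taking quotients, the same is true of every nonzero element of $E$.

Consider the $\Delta^{|J|}$ monomials $s^\nu=\prod_{j\in J}s_j^{\nu_j}$ with $0\le\nu_j<\Delta$. By (A3), applied to one variable at a time, the real numbers $(s^*)^\nu$ are linearly independent over $K_1$.

Suppose that $\sum_\nu c_\nu s^\nu=0$, with $c_\nu\in E$ not all zero. Let $\gamma$ be the least order of a nonzero $c_\nu$. Since $s^\nu-(s^*)^\nu$ is infinitesimal, the coefficient of $\delta^\gamma$ in this identity is a nontrivial $K_1$-linear relation among the $(s^*)^\nu$. This is impossible. Hence $[E(s):E]\ge\Delta^{|J|}$, and (4.6) completes the proof. ∎

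**Theorem 1.** *Under (A1)–(A3),*

$$T\ \ge\ \frac{k\log_2\Delta}{9}-M-\frac k3. \tag{4.7}$$

*Proof.* Lemmas 1 and 2 give $\frac k3\log_2\Delta\le3(M+T)+k$. ∎

## 5. Lower Bound for the Constrained Weber Problem

In this section and the next, $p=2$ and $|\cdot|$ is the Euclidean norm.

**Lemma 3.** *Let $a_1,\dots,a_n$ be distinct and let all $w_i>0$. For every sufficiently large $t$, some arc of the level curve $\{C=t\}$ lies in the zero set of a real polynomial $P$ that is irreducible over $\mathbb C$ and has degree at least $2^{n-1}$.*

*Proof.* We may assume $\sum_i w_i=1$. Identify the plane with $\mathbb C$, and treat $z$ and $\zeta=\bar z$ as independent complex coordinates. This is a linear change of variables, so it preserves degree and irreducibility over $\mathbb C$. Let

$$Y=\{(z,u_1,\dots,u_n):\ |z|<2t,\ \ u_i^2=z-a_i\ne0\ \text{ for all }i\}.$$

A small loop around $a_i$ changes the sign of $u_i$ alone. So $Y$ is a connected Riemann surface with $2^n$ sheets.

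For a point of $Y$, consider the equation

$$v=\sum_{i=1}^nw_iu_i\Big(1-\frac{\bar a_iv^2}{t^2}\Big)^{1/2},\qquad |v|\le3\sqrt t, \tag{5.1}$$

with principal square roots. For large $t$ we have $|u_i|\le2\sqrt t$ and $\bar a_iv^2/t^2=O(1/t)$. The right side therefore maps the disc into itself and has derivative $O(1/t)$. Thus (5.1) has a unique solution $v$, which is holomorphic on $Y$.

The functions $\sqrt{z-a_i}$ are linearly independent, as their monodromy shows. So we can fix $z_0\notin\{a_i\}$, independently of $t$, at which the $2^n$ sums $\sum_i\pm w_i\sqrt{z_0-a_i}$ are distinct. They are then also nonzero. Above $z_0$ we have $v=\sum_iw_iu_i+O(1/t)$. For large $t$, the meromorphic function $\zeta=t^2/v^2$ on $Y$ therefore takes at least $2^{n-1}$ distinct finite values above $z_0$.

Put $\rho_i=(t/v)\,u_i\,(1-\bar a_iv^2/t^2)^{1/2}$. Then

$$\rho_i^2=(z-a_i)(\zeta-\bar a_i),\qquad \sum_iw_i\rho_i=t .$$

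The product of $t-\sum_i\pm w_i\rho_i$ over all choices of signs is even in each $\rho_i$, so it is a polynomial in $z$ and $\zeta$. This polynomial vanishes on $Y$. It is not the zero polynomial, since it is positive at real points with $C<t$. As $Y$ is connected, one of its irreducible factors $P$ vanishes on $Y$.

The polynomial $P(z_0,\cdot)$ is nonzero, since otherwise $P$ would be a constant multiple of $z-z_0$. It has at least $2^{n-1}$ roots. Hence $\deg P\ge2^{n-1}$.

Finally, take a point of the real plane with $C(z)=t$ and $\operatorname{Re}z>t/2$. Then $|z|=t+O(1)$. With the principal roots $u_i=\sqrt{z-a_i}$, the value $v=t/\sqrt{\bar z}$ makes the right side of (5.1) equal to $C(z)/\sqrt{\bar z}=v$. By uniqueness, $\zeta=\bar z$ at this point of $Y$. So $P$ vanishes on an arc of the level curve. Written in real coordinates, $P$ and its complex conjugate have infinitely many common zeros. Hence $P$ is real after multiplication by a constant. ∎

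**Theorem 2.** *Fix any $n$ distinct customers with positive weights, and let $m\ge2$. Suppose that a randomized tree, which may depend arbitrarily on the customers and weights, returns the index of a best site under the $l_2$-norm whenever it is given $m$ distinct points. Then its depth is at least*

$$\frac{(m-1)(n-58)}{9}.$$

*The same bound holds if the tree is given $m$ pairwise disjoint nondegenerate triangles and returns the index of one that contains an optimal site.*

*Proof.* Take $t>\max_iC(a_i)$ and $P$ as in Lemma 3, and a point $x_0$ inside the arc. Then $C$ is smooth near $x_0$ and $\nabla C(x_0)\ne0$.

Choose orthonormal coordinates $(\xi,s)$ such that $\partial C/\partial s>0$ at $x_0$ and the degree of $P$ in $s$ equals its total degree. The second condition excludes only finitely many directions. Near $x_0$, the level curve is a graph $s=\phi(\xi)$, and $C-t$ has the sign of $s-\phi(\xi)$.

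Let $K_0$ be the field generated by the constants of the tree, the coefficients of $P$, the coordinates of $x_0$ and the entries of the change of coordinates. It is countable. Put $k=m-1$. Choose $\xi_1,\dots,\xi_k$ near the $\xi$-coordinate of $x_0$ and algebraically independent over $K_0$, and set

$$K=K_0(\xi_1,\dots,\xi_k),\qquad s_j^*=\phi(\xi_j),\qquad x_j=(\xi_j,s_j).$$

For the first assertion, the input consists of $x_0,x_1,\dots,x_k$.

For the second, the input consists of the triangles $x_j+\Lambda$, $0\le j\le k$, where $\Lambda$ has vertices $(0,0)$ and $(\pm\kappa\rho,\rho)$. Choose a rational $\kappa>0$ so small that $\nabla C(x_j)^T(\pm\kappa,1)>0$ for all $j$ and all $s$ near $s^*$. By convexity, $x_j$ is then the unique best point of its triangle. Choose a rational $\rho>0$ so small that the triangles are disjoint.

In both cases, at most $6k$ input coordinates depend on $s$. They are affine in $s$ over $K$, so (A1) holds with $M\le6k$.

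Piece $0$ is the unique best piece when all $s_j>s_j^*$, and it is not optimal when some $s_j<s_j^*$. This gives (A2).

For (A3), fix $j$ and put $L=K_0(\xi_l,s_l^*:l\ne j)$. This field is algebraic over $K_0(\xi_l:l\ne j)$, so $\xi_j$ is transcendental over $L$. Since $P$ is irreducible over $\mathbb C$, it is irreducible over $L$. By Gauss's lemma, $P(\xi_j,\cdot)$ is irreducible over $L(\xi_j)=K(s_l^*:l\ne j)$. Its root $s_j^*$ therefore has degree at least $2^{n-1}$ over that field.

Theorem 1 now gives $T\ge k(n-1)/9-6k-k/3=k(n-58)/9$. ∎

**Remark 1.** For $m$ points, evaluating every cost takes $O(nm)$ steps. So for $n\ge59$ and $m\geq2$, the complexity is $\Theta(nm)$ for every customer set. No arrangement of distinct customers, and no amount of preprocessing, saves more than a constant factor. For nondegenerate triangles we claim only the lower bound.

## 6. Lower Bound for the Discrete Median

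In DMP, moving a candidate also changes the objective, so Theorem 2 does not apply. We will keep the candidates fixed and move some of the other points. For a set of $n$ points, $C(x)$ now denotes the sum of the distances from $x$ to all of them.

**Lemma 4.** *For sufficiently large $n$ and $k=\lfloor n/40\rfloor$, there is a set of $n$ distinct points, including points $b_0,\dots,b_k$ and $c_1,\dots,c_k$, with two properties.*

*(a) The discrete medians of the set are exactly $b_0,\dots,b_k$.*

*(b) Let $\tau_l$ be the first coordinate of $c_l$. The Jacobian matrix of $\big(C(b_j)-C(b_0)\big)_{j=1}^k$ with respect to $\tau_1,\dots,\tau_k$ is invertible.*

*Proof.* Let $v_1,v_2,v_3$ be the vertices of an equilateral triangle inscribed in the unit circle, and put $f(x)=\frac13\sum_i|x-v_i|$. Then $f(0)=1$. On the unit circle, $f$ is a concave function of the angle between consecutive vertices, so $f\ge2/\sqrt3>1.154$ there.

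Put $r=n-k-1$. Choose points $a_1,\dots,a_r$ whose coordinates are algebraically independent over $\mathbb Q$. Place them within $0.001$ of the three vertices, in groups whose sizes differ by at most one. Choose distinct unit vectors $u_0,\dots,u_k$, and add the points $b_j=\theta_ju_j$ with $\theta_j\in[0,1]$.

For all such $\theta$, all $|x|\le1.001$ and large $n$,

$$\Big|\frac{C(x)}n-f(x)\Big|\le0.001+\frac{2.001(k+1)+O(1)}n\le0.06. \tag{6.1}$$

Thus $C(b_j)/n-1.075$ is negative when $\theta_j=0$ and positive when $\theta_j=1$. By Proposition 4, we can choose $\theta\in(0,1)^{k+1}$ with $C(b_j)=1.075\,n$ for all $j$. By (6.1), $C(a_i)>1.09\,n$ for all $i$. In particular all $n$ points are distinct, and (a) holds.

Write $x'$ for the first coordinate of a point $x$. Suppose that the Jacobian of the differences $C(b_j)-C(b_0)$ with respect to $a_1',\dots,a_r'$ has rank less than $k$. Then there are real numbers $\lambda_0,\dots,\lambda_k$, not all zero, with

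$$\sum_{j=0}^k\lambda_j\,\frac{a_i'-b_j'}{|a_i-b_j|}=0,\qquad i=1,\dots,r. \tag{6.2}$$

The field $L$ generated by the $\lambda_j$ and the coordinates of the $b_j$ has transcendence degree at most $3(k+1)<r$. If the two coordinates of every $a_i$ were algebraically dependent over $L$, all the $a_i$ together would generate a field of transcendence degree less than $2r$. So the coordinates of some $a_i$ are algebraically independent over $L$.

The polynomials $|x-b_j|^2$ are pairwise non-proportional and irreducible over $R$. By Proposition 3, the numbers $|a_i-b_j|$, $0\le j\le k$, are linearly independent over $L(a_i)$. Then (6.2) forces all $\lambda_j=0$, a contradiction.

The rank is therefore $k$. Take $c_1,\dots,c_k$ to be points $a_i$ that correspond to $k$ independent columns. ∎

**Theorem 3.** *For all sufficiently large $n$, every randomized tree that finds a discrete median of $n$ distinct points in the plane has depth at least $n^2/500$. This remains true if the tree is only required to succeed on inputs with rational coordinates.*

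*Proof.* Let $K_0$ be the field generated by the constants of the tree, and start from the configuration of Lemma 4, labelled so that $b_0$ has index $0$.

By Lemma 4(b) and the implicit function theorem, any small change of the $2n-k$ coordinates other than $\tau$ can be compensated by a change of $\tau$ that preserves the ties. We may therefore assume that these $2n-k$ coordinates are algebraically independent over $K_0$, while (a) and (b) still hold. Let $K$ be the field they generate over $K_0$. From now on only $\tau$ varies.

Let $B=\{b_0,\dots,b_k\}$, and let $A$ consist of the $n-2k-1$ points that are neither in $B$ nor among the $c_l$. For $1\le j\le k$, put

$$s_j=\sum_{l=1}^k\big(|b_j-c_l|-|b_0-c_l|\big),\qquad s_j^*=\sum_{a\in A\cup B}\big(|b_0-a|-|b_j-a|\big).$$

Then $s^*$ does not depend on $\tau$, and

$$C(b_j)-C(b_0)=s_j-s_j^*. \tag{6.3}$$

In particular $s=s^*$ at the tied configuration. By Lemma 4(b), the map $\tau\mapsto s$ is a local diffeomorphism there.

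For (A1), take as unknowns the $\tau_l$ and the distances $\rho_{jl}=|b_j-c_l|$, with the equations

$$\rho_{jl}^2=|b_j-c_l|^2\quad(0\le j\le k,\ 1\le l\le k),\qquad \sum_{l=1}^k(\rho_{jl}-\rho_{0l})=s_j\quad(1\le j\le k).$$

These are $M=k(k+2)$ equations of degree at most two over $K$. The solution is nonsingular, since all $\rho_{jl}\ne0$ and Lemma 4(b) holds.

For (A2), consider the set of inputs on which the tree returns a discrete median with probability less than $2/3$. It is definable over $K_0$ and contains no rational input with distinct points. So it has empty interior, and by Proposition 1 it lies in the zero set of a nonzero polynomial over $K_0$.

That polynomial remains nonzero as a polynomial in $\tau$ after the other coordinates are substituted, because they are algebraically independent over $K_0$. The exceptional values of $s$ near $s^*$ thus lie in a semialgebraic set with empty interior, and hence in the zero set of a nonzero real polynomial.

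Near $s^*$, the points outside $B$ remain strictly worse than $b_0$. By (6.3), $b_0$ is the unique discrete median if all $s_j>s_j^*$, and it is not a discrete median if some $s_j<s_j^*$. This gives (A2).

For (A3), apply Proposition 3 to the squared distances between distinct points of $A\cup B$. Fix $j$. We may change the signs of the distances $|b_j-a|$, $a\in A$, independently, while keeping all other distances fixed. These automorphisms fix $K$ and every $s_l^*$ with $l\ne j$. By linear independence, they send $s_j^*$ to $2^{|A|}$ different values. So (A3) holds with $\Delta=2^{n-2k-1}$.

Theorem 1 gives

$$T\ge\frac{k(n-2k-1)}9-k(k+2)-\frac k3=\frac{29}{14400}\,n^2-O(n),$$

which exceeds $n^2/500$ for large $n$. ∎

**Remark 2.** The complexity of DMP in this model is therefore $\Theta(n^2)$. The same holds in every fixed dimension at least two, by placing the points in a plane. The rational inputs in Theorem 3 are not restricted in length.

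## 7. Nearly Linear Methods for the Remaining Cases

The next result combines the boundary search of [11] with sorting, or with expansions of the kind used in [9].

**Theorem 4.** *Let $X$ be a union of $m$ triangles, possibly degenerate, and let $n\ge2$.*

*(a) For $p=1$ or $p=\infty$, an optimal site can be found in $O(n\log n+m\log^2n)$ steps.*

*(b) For $p=2$ and $0<\varepsilon<1$, a site $x\in X$ with $C(x)\le(1+\varepsilon)\min_XC$ can be found in $O((n+m)\log^5(2/\varepsilon))$ steps.*

*Proof.* (a) A linear change of variables turns the $l_\infty$-norm of the plane into the $l_1$-norm, so let $p=1$. Then $C$ is a sum of two convex piecewise linear functions, one of each coordinate. After sorting and forming prefix sums, its value and one-sided directional derivatives at any point cost $O(\log n)$ steps.

The coordinatewise weighted median minimizes $C$ over the plane. If it belongs to $X$, we are done. Otherwise, by convexity, some optimal site lies on an edge of a piece. Along an edge, the breakpoints of $C$ form two sorted lists. A binary search in each list, guided by the sign of the derivative, finds a minimum on that edge in $O(\log^2n)$ steps.

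(b) Normalize $\sum_iw_i=1$, and let $g=\sum_iw_ia_i$. For every $x$,

$$|x-g|\le C(x),\qquad C(g)\le C(x)+|x-g|\le2C(x).$$

Hence $D=C(g)+\operatorname{dist}(g,X)$ satisfies $D/3\le\min_XC\le D$. If $D=0$, return $g$. Otherwise translate and scale so that $g=0$ and $D=1$. All optimal sites then lie in the square $S_0=[-1,1]^2$, on which $C\le3$.

Subdivide $S_0$ dyadically to depth $L$. Call a customer $a$ *far* from a square with centre $c$ and side $\ell$ if $|a-c|\ge2\ell$. A customer that is far from a square is also far from its children. Assign each customer to the maximal squares from which it is far. There are $O(1)$ of these on each level, and they are found by descending from $S_0$.

For $x$ in a square from which $a$ is far, we have in complex notation

$$|x-a|=|c-a|\,(1+u)^{1/2}(1+\bar u)^{1/2},\qquad u=\frac{x-c}{c-a},\quad |u|\le\frac12 .$$

Truncating both binomial series after $L$ terms causes a relative error $O(2^{-L})$. For each square, add up the resulting weighted polynomials over the customers assigned to it. This takes $O(nL^3)$ steps in all.

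To evaluate $C(x)$ for $x\in S_0$, add the polynomials along a chain of squares containing $x$. Every customer is counted once, except those that are not far from the last square. These are within $O(2^{-L})$ of $x$. So an evaluation has error $\beta=O(2^{-L})$ and costs $O(L^3)$ steps.

On a segment in $S_0$, use ternary search with these approximate values. By convexity, discarding a third of the interval raises the minimum over it by at most $2\beta$. Since $C$ is 1-Lipschitz, $2L$ rounds minimize it within $O(L2^{-L})$. Two nested searches likewise give a point $\hat x$ that minimizes $C$ over $S_0$ within $O(L^22^{-L})$.

If $\hat x\in X$, return it. Otherwise, the segment from an optimal site to $\hat x$ meets an edge of a piece at a point of $S_0$. The cost of that point is at most $\min_XC+O(L^22^{-L})$. So it suffices to search the part of every edge that lies in $S_0$ and return the point with the smallest computed value.

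A suitable $L=O(\log(2/\varepsilon))$ makes the total error at most $\varepsilon/3$. The number of steps is $O(nL^3+mL^4+L^5)$. ∎

## 8. Conclusions

The $l_1$, $l_2$ and $l_\infty$-norms can be handled by one method on a convex region, but they differ sharply when the region has many pieces. The two polyhedral norms admit exact nearly linear algorithms. Under the Euclidean norm, every randomized algebraic computation tree needs order $nm$ steps to select an optimal piece, for any sufficiently large set of distinct customers. It needs order $n^2$ steps to find a discrete median. The obstruction comes from the algebraic degree of configurations in which many sites tie, and it disappears when an inverse-polynomial relative error is accepted. Whether the discrete median of points with $O(\log n)$-bit integer coordinates can be found exactly in subquadratic time is not decided here.
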